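# Metropolis with Moment Matching: Overcoming a Sharp Limit of Relabeling in Mixtures of One-Parameter Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Online relabeling was introduced to make adaptive Metropolis efficient on mixture posteriors. We determine how far it can succeed when the components overlap. We consider $n$ observations from a mixture of a fixed number $M$ of components in a smooth, strongly identifiable one-parameter family. For almost every configuration of components at mutual distances of order $n^{-1/(4M-2)}$, every relabeled Gaussian random walk has autocorrelation time at least of order $n^{(4M-5)/(4M-2)}$, whatever relabeling rule and covariance its adaptation is frozen at. This order is attained when the posterior is conditioned on a set of high probability. We then construct a Metropolis sampler that matches moments of the mixing distribution. Given a $\sqrt n$-consistent estimate of these moments, it mixes in $O(\log^{2M-1}n)$ iterations from any starting point, under Dirichlet weights and a class of independent or repulsive location priors. The bound is uniform over all true mixtures, including those with coincident or empty components. On the instances that defeat relabeling, $O(1)$ iterations suffice. All statements hold with high probability over the data, with constants depending on $M$.

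## 1 Introduction

Adaptive Metropolis (AM) [1] tunes a Gaussian random walk by learning the covariance of its target. On a mixture posterior this covariance is misleading, because it averages over the $M!$ labelings of the components. The AMOR algorithm of Bardenet, Cappé, Fort and Kégl [2] therefore learns a relabeling rule together with the covariance. A stabilized version is consistent for compactly supported targets [3].

Behind this approach is the expectation that a well-chosen labeling makes the posterior easy to sample. The case that matters is that of overlapping components, where the uncertainty about each location is comparable to the distances between locations. We prove two results about it, for scalar component parameters and under the assumptions of Section 2.

First, no relabeling rule makes the random walk efficient. Theorem 1 exhibits overlapping mixtures on which the best fixed rule, combined with the best fixed covariance, needs at least of order
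$$n^{(4M-5)/(4M-2)}$$
iterations per effective sample. This is $n^{1/2}$ for two components and $n^{7/10}$ for three, and the exponent tends to $1$ as $M$ grows. The obstruction is a thin curved ridge, which is present in every labeling.

Second, this slowdown can be avoided. Theorem 2 gives a sampler whose mixing time is polylogarithmic in $n$, uniformly over the true mixture. It needs a preliminary moment estimate, but no separation between components and no lower bound on their weights. Each iteration evaluates the likelihood at most once and solves a polynomial system whose size depends only on $M$. To our knowledge, no earlier MCMC guarantee for finite mixtures is uniform over their singularities.

Section 2 sets up the model and reviews earlier work. Section 3 proves the limit of relabeling. Section 4 derives and analyzes the new algorithm, and Section 5 concludes.

## 2 Mixture posteriors and label switching

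Fix $M\ge2$ and put $d=2M-1$. A state $x=(\phi_i,w_i)_{i\le M}$ consists of locations in $[0,1]$ and weights in the simplex. The group $\mathcal P$ of all permutations of the components acts on states. A state defines a mixing measure and a density,
$$G_x=\sum_iw_i\delta_{\phi_i},\qquad p_G(y)=\int f(y|\phi)\,G(d\phi).$$
The data $Y_1,\dots,Y_n$ are independent with density $p_0=p_{G_0}$, where $G_0$ has at most $M$ atoms. We write $\ell(G)$ for the log-likelihood, $\Pi$ for the prior and $\pi$ for the posterior. We assume the following throughout.

**(A1)** The function $f(y|\cdot)$ is positive and $C^{2M}$ on $[0,1]$. With $f^*(y)=\max_{0\le k\le2M}\sup_\phi|\partial_\phi^kf(y|\phi)|$ and $f_*(y)=\inf_\phi f(y|\phi)$, we have $\int (f^*)^2/f_*<\infty$.

**(A2)** For distinct $\phi_i$ and positive integers $k_i$ with sum $2M$, the functions $\partial^k_\phi f(\cdot|\phi_i)$, $0\le k<k_i$, are linearly independent.

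**(A3)** The prior is exchangeable. For some $\alpha>0$ and $\beta\ge0$, its density lies between two positive multiples of $\Delta^\beta\prod_iw_i^{\alpha-1}$, where $\Delta=\prod_{i<j}|\phi_i-\phi_j|$.

Gaussian location families and Poisson families satisfy (A1) and (A2) on any compact parameter interval, rescaled to $[0,1]$. The flat prior corresponds to $\alpha=1$, $\beta=0$.

The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. They may depend on the model, the prior and the quantities fixed in a statement, but never on $n$ or the data.

**Earlier work.** Relabeling methods include ordering constraints [4], loss minimization [5], AMOR, and transport on a fundamental domain [6]. Mixing modulo a symmetry group is studied for spin systems in [7]. Random walks are efficient on asymptotically Gaussian posteriors [8], and sampling guarantees for Gaussian mixtures appear in [9, 10, 11]. The closest precedents for Theorem 1 are the scaling analysis of random walks on ridged densities [12] and the large-sample degeneracy of a mixture Gibbs sampler [13].

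The scale $n^{-1/(4M-2)}$ is the minimax rate of Heinrich and Kahn [14]. Estimating mixtures through moments and Gauss quadrature is developed in [15, 16], and our ridge is the Prony curve of [17]. Matching low-order moments in a proposal goes back to the split–merge move of [4], and [18] reparametrizes mixtures by their first two moments. Sampling by solving random polynomial systems appears in [19].

**Moments.** Let $m_k(G)=\int\phi^k\,dG$, $m=(m_1,\dots,m_d)$ and $\|G-G'\|=|m(G)-m(G')|$. We use the following classical facts on Gauss quadrature [20, 21].

If the Hankel matrix $(m_{a+b})_{0\le a,b<M}$ is positive definite, then for any value of $m_d$ exactly one $M$-atomic measure on $\mathbb R$ has these moments. On ordered states with distinct locations in $(0,1)$ and positive weights, $m$ is a diffeomorphism onto the interior of a convex body $\mathcal M$. Moreover,
$$|\det Dm|=\Delta^4\prod_iw_i,\qquad H(m):=\det(m_{a+b})=\Delta^2\prod_iw_i.\tag{1}$$

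The next lemma controls the likelihood in terms of moments. Population versions for Gaussian mixtures are in [22].

**Lemma 1.** *For every $\delta>0$ there are $K,n_0$ such that, for every $G_0$ and $n\ge n_0$, the following holds with probability at least $1-\delta$. For all $G,G'$ with at most $M$ atoms,*
$$\ell(G)-\ell(G_0)\le K-cn\|G-G_0\|^2,\tag{2}$$
$$\ell(G')-\ell(G)\ge-K\|G'-G\|\big(\sqrt n+n\|G'-G_0\|\big).\tag{3}$$

**Proof** Let $t=(t_0,\dots,t_d)$ be a list of points containing the atoms of $G$ and $G'$. Newton interpolation gives
$$p_{G'}-p_G=\sum_{k=1}^da_kf_k,\qquad a_k=\int\prod_{l<k}(\phi-t_l)\,d(G'-G),$$
where $f_k(y)$ is the divided difference of $f(y|\cdot)$ at $t_0,\dots,t_k$. The vector $a$ is a bounded unitriangular transform of $m(G')-m(G)$, so $|a|\asymp\|G'-G\|$. By the Hermite–Genocchi formula, $k!f_k$ is an average of $\partial^k_\phi f$ with weights independent of $y$. Also, $f_k/f^*$ is bounded and Lipschitz in $t$, uniformly in $y$.

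For $1\le k\le2M$, the sum $S_k(\phi)=\sum_i\partial_\phi^kf(Y_i|\phi)/p_0(Y_i)$ is centered and has variance at most $Cn$. For $k\le d$ we have $\sup|S_k|\le\int_0^1(|S_k|+|S_{k+1}|)$. Markov's inequality therefore gives, with probability at least $1-\delta/2$ and for all $G,G'$,
$$\Big|\sum_i\frac{p_{G'}-p_G}{p_0}(Y_i)\Big|\le C\sqrt n\,\|G'-G\|,\qquad\sum_i\frac{(f^*)^2}{p_0f_*}(Y_i)\le Cn.$$
Inequality (3) follows from these bounds and
$$\log\frac{p_{G'}}{p_G}\ge\frac{p_{G'}-p_G}{p_0}-\frac{(p_{G'}-p_G)(p_{G'}-p_0)}{p_0\,p_{G'}}.$$

For (2), apply $\log(1+u)\le u-\frac14\min(u^2,1)$ to $u=(p_G-p_0)/p_0$. Here $\min(u^2,1)\ge|a|^2\psi^2$, where $\psi=\sum_ka_kf_k/(|a|f^*)$. By (A2) and compactness, $\mathbb E\psi^2\ge\int\psi^2f_*\ge c$ for all $(a/|a|,t)$. The functions $\psi^2$ are bounded and uniformly Lipschitz in these parameters. A finite net and Chebyshev's inequality give $\sum_i\psi^2(Y_i)\ge cn$ for all of them, with probability $1-O(1/n)$. Hence
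$$\ell(G)-\ell(G_0)\le C\sqrt n\|G-G_0\|-cn\|G-G_0\|^2,$$
which implies (2). $\square$

From now on we work on the event of Lemma 1, with $n$ large. By (A3), the set $\{\|G-G_0\|\le n^{-1/2}\}$ has prior mass at least $n^{-C}$. On this set $\ell(G)\ge\ell(G_0)-2K$. Therefore, for every measurable $U$,
$$\pi(U)\le n^C\,\Pi(U)\sup_{G\in U}e^{-cn\|G-G_0\|^2}.\tag{4}$$

## 3 The limit of online relabeling

A *relabeled Metropolis kernel* is a $\pi$-reversible kernel on mixing measures that proceeds as follows.

1. Choose a labeling $x$ of the current measure, by any deterministic or random rule.
2. Draw $y\sim\mathcal N(x,\Sigma)$, where $\Sigma$ is a fixed nondegenerate covariance on the hyperplane $\sum_iw_i=1$.
3. Move to $G_y$ or stay, by any rule that gives reversibility.

The rules and $\Sigma$ may depend on the data and on $G_0$. With the weights kept on the simplex, this class contains the ordering constraint, randomized relabeling, and AMOR with its parameter frozen [2, Proposition 1].

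For a nonconstant statistic $\chi\in L^2(\pi)$ of the mixing measure, the autocorrelation time $\tau(\chi)$ is the asymptotic variance of its ergodic averages divided by $\operatorname{Var}_\pi\chi$. Let $\phi_{(i)}$ be the $i$th smallest location.

A *shape* is a probability measure $\sum_iw_i^0\delta_{\xi_i^0}$ on $\mathbb R$ with exactly $M$ atoms. Given a shape and $\phi_*\in(0,1)$, consider the true mixture
$$G_0=\sum_iw^0_i\,\delta_{\phi_*+h\xi_i^0},\qquad h=n^{-1/(4M-2)}.\tag{5}$$

**Theorem 1.** *Assume (A1)–(A3), and fix $\phi_*$ and $\delta>0$. For Lebesgue-almost every shape there are $c,C,n_0$ such that, for $n\ge n_0$ and $G_0$ as in (5), the following holds with probability at least $1-\delta$.*

*(i) Every relabeled Metropolis kernel satisfies*
$$\tau(\phi_{(i)})\ge c\,n^{(4M-5)/(4M-2)},\qquad i=1,\dots,M.$$

*(ii) There is an invariant set $\Omega$ with $\pi(\Omega)\ge1-\delta$ such that (i) also holds for the target $\pi(\cdot\,|\,\Omega)$. For that target, some relabeled Metropolis kernel has $\tau(\chi)\le Cn^{(4M-5)/(4M-2)}$ for every $\chi$.*

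### 3.1 Geometry of the posterior

Write $\phi_i=\phi_*+h\xi_i$ and use $x=(\xi,w)$ as coordinates. This affine change preserves the class of kernels. Put
$$\mu_k=\sum_iw_i\xi_i^k,\qquad\varepsilon_k=h^{d-k},\qquad s_k=\frac{\mu_k-\mu_k^0}{\varepsilon_k},\qquad\mathsf v=\prod_{k=1}^d\varepsilon_k,$$
where the $\mu^0_k$ are the moments of the shape. Since $h^d=n^{-1/2}$, the vector $s=(s_1,\dots,s_d)$ is a fixed invertible linear image of $\sqrt n\,(m(G)-m(G_0))$. The rate in Theorem 1 is $1/(\varepsilon_1\varepsilon_2)$.

**Lemma 2.** *Fix any shape and let $T=\{|s|^2\le1/h\}$. Then $\pi(T^c)\le n^Ce^{-c/h}$. On $T$,*
$$|\xi|\le C(1+|s|),\qquad|\det D\mu|^{\pm1}\le C(1+|s|)^C,\qquad ce^{-C|s|^2}\le\mathsf v\,\pi(x)\le Ce^{-c|s|^2}.$$

**Proof** The first claim follows from (4). If $|s|^2\le1/h$, then $|\mu_k-\mu_k^0|\le h^{1/2}$ for $k<d$, so the Hankel matrix is uniformly positive definite. Each such $s$ thus determines a unique $M$-atomic measure.

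The coefficients of $\prod_i(X-\xi_i)$ solve a linear system with this matrix and a right-hand side of size $O(1+|s|)$. Hence $|\xi|\le C(1+|s|)$, and the locations $\phi_i$ lie in $(0,1)$. By (1), $\prod_iw_i\prod_{i<j}(\xi_i-\xi_j)^2\asymp1$. All weights and distances $|\xi_i-\xi_j|$ are therefore at least $c(1+|s|)^{-C}$.

This gives the Jacobian bound. It also shows that the prior density is within a factor $C(1+|s|)^C$ of its value at $s=0$. We conclude by applying (2) and (3) and normalizing. $\square$

The posterior thus concentrates along the curve
$$\Gamma=\{x:\ w>0,\ \mu_k(x)=\mu_k^0\text{ for }0\le k\le2M-2\}.$$
This curve has a classical description [20, 21]. Let $Q_0,\dots,Q_M$ be the monic orthogonal polynomials of the shape, and let $\Lambda=\sum_{k<M}Q_k^2/\|Q_k\|^2$, with norms taken in $L^2$ of the shape. The points of $\Gamma$ are all labelings of the solutions of
$$\prod_i(X-\xi_i)=Q_M(X)-tQ_{M-1}(X),\qquad w_i=1/\Lambda(\xi_i),\qquad t\in\mathbb R.\tag{6}$$
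Each ordered root is strictly increasing in $t$. As $|t|\to\infty$, one root escapes to infinity and its weight vanishes. The other atoms converge to the $(M-1)$-point Gauss rule $\sum_lW_l\delta_{\eta_l}$ of the shape.

Tangent vectors are written $v=(a,b)$, where $a$ moves the locations and $b$ moves the weights, so that $\sum_ib_i=0$. Then
$$d\mu_1(v)=\sum_i(a_iw_i+b_i\xi_i),\qquad d\mu_2(v)=\sum_i(2a_iw_i\xi_i+b_i\xi_i^2).$$
The next result will show that no covariance can be aligned with the ridge.

**Proposition 1.** *For almost every shape and all linearly independent $v,v'$, all but finitely many $x\in\Gamma$ satisfy:*

*(a) $d\mu_1(v)\ne0$;*

*(b) $d\mu_1(v)\,d\mu_2(v')-d\mu_1(v')\,d\mu_2(v)\ne0$;*

*(c) the line $x+\mathbb Rv$ meets $\Gamma$ only at $x$.*

**Proof** Shapes are smoothly parametrized by the interlacing pairs $(Q_M,Q_{M-1})$, which form an open set. For almost every shape, the rational function $Q_M/Q_{M-1}$ therefore has $2M-2$ distinct critical values. Its monodromy group is then transitive and generated by transpositions, so it is the full symmetric group. Consequently, a polynomial in $(\xi,w)$ with infinitely many zeros on $\Gamma$ vanishes on all of $\Gamma$, in every labeling.

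*(a)* Suppose that $d\mu_1(v)=0$ on $\Gamma$. Letting $\xi_i\to\infty$ gives $b_i=0$ for each $i$. Exchanging two labels gives $(a_i-a_j)(w_i-w_j)=0$. Since $w_i\not\equiv w_j$, the vector $a$ is constant, and $\sum_iw_i=1$ forces $a=0$.

*(b)* Suppose that this determinant vanishes on $\Gamma$, and write $v'=(a',b')$.

Assume first that $b=b'=0$. Then $a\wedge a'$ is orthogonal to $w\wedge(w_i\xi_i)_i$ at every point of $\Gamma$. These bivectors span a $\mathcal P$-invariant subspace $E$ of $\wedge^2\mathbb R^M\cong V\oplus\wedge^2V$, where $V$ is the standard representation. The summands are irreducible and inequivalent, except that the second is zero for $M=2$.

Contraction with $\mathbf 1$ gives $(w_i(\xi_i-\mu_1))_i\ne0$, so $E$ contains the first summand. For $M\ge3$ and large $t$, the points $(\xi_i,\Lambda(\xi_i))$ are not collinear. The vectors $\mathbf 1$, $w$ and $(w_i\xi_i)_i$ are then independent, so $E$ contains the second summand. Thus $a\wedge a'=0$, a contradiction.

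Otherwise, change basis in the plane of $v,v'$ so that $b_i=1$ and $b_i'=0$ for some $i$. Let $\xi_i\to\infty$. Then $d\mu_1(v)=\xi_i+O(1)$, $d\mu_2(v)=\xi_i^2+O(1)$ and $d\mu_2(v')=O(1)$. Hence
$$d\mu_1(v')\to0,\qquad\xi_i\,d\mu_1(v')-d\mu_2(v')\to0.\tag{7}$$

Put $\kappa=\|Q_{M-1}\|^2$, so that $w_i\sim\kappa\xi_i^{2-2M}$. For $k\le2M-3$, the other atoms have $k$th moment $\mu_k^0-\kappa\xi_i^{-1}\mathbf 1_{k=2M-3}+O(\xi_i^{-2})$. By the inverse function theorem, their locations and weights are
$$(\eta_l,W_l)+\kappa\xi_i^{-1}(\dot\eta_l,\dot W_l)+O(\xi_i^{-2}).$$
Here $\eta,W,\dot\eta,\dot W$ depend only on $\mu^0_0,\dots,\mu^0_{2M-3}$, whereas $\kappa$ varies freely with $\mu^0_{2M-2}$.

If $M\ge3$, give any two labels $j,k\ne i$ to the atoms $l=1,2$. Do this in both orders and subtract the resulting relations (7). This shows that $(a'_j-a'_k,\,b'_j-b'_k)$ is orthogonal to both
$$(W_1-W_2,\ \eta_1-\eta_2)$$
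and
$$\kappa(\dot W_1-\dot W_2,\ \dot\eta_1-\dot\eta_2)-(2W_1\eta_1-2W_2\eta_2,\ \eta_1^2-\eta_2^2).$$
The determinant of these two vectors is affine in $\kappa$ and equals $(W_1+W_2)(\eta_1-\eta_2)^2$ at $\kappa=0$. It is therefore nonzero outside a null set of shapes that does not depend on $v,v'$.

Thus $(a'_j,b'_j)$ is the same for all $j\ne i$, which is also trivially true for $M=2$. Since $\sum_jb'_j=0$, we get $b'=0$. The first relation in (7) then gives $a'_j=0$ for $j\ne i$. The determinant in (b) now equals $a'_iw_i(\xi_i^2+O(\xi_i))$, which is nonzero, a contradiction.

*(c)* Suppose that (c) fails at infinitely many points. Consider the complex solutions $x,\tilde x$ of (6) with $\tilde x=x+\lambda v$ and $\lambda\ne0$. They contain an irreducible algebraic curve on which $t$ is nonconstant. All coordinates are meromorphic on its smooth compact model, and each $\xi_i$ is nonconstant. At any point, at most one $\xi_i$ has a pole. When it does, all weights are finite and $w_i=0$. The same description of poles holds for $\tilde x$.

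The vector $a$ has at least two nonzero entries. Otherwise $x$ and $\tilde x$ share $M-1$ roots, which forces $\tilde t=t$ and then $\tilde x=x$.

Suppose that $\lambda$ has a pole. Each index $i$ with $a_i\neq0$ then gives a pole of $\xi_i$ or of $\tilde\xi_i$. So there are $i\ne j$ with $\xi_i=\tilde\xi_j=\infty$ and $\tilde\xi_i$ finite. All weights are finite at this point, so $b=0$. But $w_i=0$ and $\tilde w_i=1/\Lambda(\tilde\xi_i)\ne0$, a contradiction.

Hence $\lambda$ is a nonzero constant. At a pole of $\xi_i$ we have $w_i=\tilde w_i=0$, so $b_i=0$. It follows that $\Lambda(\xi_i+\lambda a_i)=\Lambda(\xi_i)$ identically. For $a_i\ne0$ this makes the nonconstant polynomial $\Lambda$ periodic, which is impossible. $\square$

### 3.2 Proof of Theorem 1

**Removing the relabeling rule.** Between ordered states, the transition density is at most $\sum_{P,P'}\mathcal N(P'y|Px,\Sigma)$. This bound is symmetric in $x$ and $y$. By reversibility, the Dirichlet form of an invariant function $\psi$ satisfies
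$$\mathcal E(\psi)\le\frac{M!}{2}\iint\min(\pi(x),\pi(y))\,\mathcal N(y|x,\Sigma)\,(\psi(x)-\psi(y))^2\,dx\,dy,\tag{8}$$
where the integral is over labeled states.

Let $\chi=\xi_{(i)}$. Its mean and variance are bounded by Lemma 2. The spectral theorem and the Cauchy–Schwarz inequality give
$$(\tau(\chi)+1)\operatorname{Var}_\pi\chi\ge2\operatorname{Cov}_\pi(\chi,\psi)^2/\mathcal E(\psi).\tag{9}$$

Suppose that (i) fails on the event of Lemma 1. Then there is a sequence of sample sizes $n\to\infty$, data sets and kernels along which $\varepsilon_1\varepsilon_2\tau(\chi)\to0$. We will contradict (9) by finding $\psi$ with $|\operatorname{Cov}_\pi(\chi,\psi)|\ge c$ and $\mathcal E(\psi)\le C\varepsilon_1\varepsilon_2$.

**Choosing the test function.** Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_k^n$. Let $\mathrm{pr}_j$ delete the coordinate $\xi_j$, and let $L_j^n$ be a line through the origin containing $\mathrm{pr}_je_1^n$. Along a subsequence, $e_k^n\to e_k$, $L_j^n\to L_j$ and $\pi(\chi)\to\bar\chi$. Let $Z_j$ be the finite set of limits of $\mathrm{pr}_jx$ as $|\xi_j|\to\infty$ on $\Gamma$.

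Choose an orbit $\mathcal O\subset\Gamma$ on which $\chi\ne\bar\chi$, and such that every $x_*\in\mathcal O$ satisfies two conditions:

- properties (a)–(c) hold at $x_*$ for $(v,v')=(e_1,e_2)$;
- for each $j$, the line $\mathrm{pr}_jx_*+L_j$ misses $Z_j$.

Only finitely many orbits are excluded. For the second condition, this is because for $k\ne j$ the point $(\xi_k,w_k)$ determines $t$ and lies on the graph of $1/\Lambda$, which meets each line finitely often.

By (a) and (b), there is $\rho>0$ with the following properties on each ball $B(x_*,\rho)$, for large $n$. The derivative $d\mu_1(e_1^n)$ is bounded away from zero. On each section parallel to $e_1^n,e_2^n$, the map $(\mu_1,\mu_2)$ is injective, with Jacobian bounded away from zero.

We claim that for some $\rho'\in(0,\rho)$ and all large $n$,
$$y\in T,\quad\operatorname{dist}(y,\,x_*+\mathbb Re_1^n)\le2\rho'\quad\Longrightarrow\quad y\in B(x_*,\rho).\tag{10}$$
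If not, a subsequence of points $y_n\in T$ outside the ball approaches these lines. A finite limit point would lie on $\Gamma$ and contradict (c), so some location escapes to infinity.

Since $\mu_{2M-2}(y_n)$ is bounded, escaping atoms contribute nothing to the lower moments in the limit. The remaining atoms, at most $M-1$ in number, must therefore converge to the $(M-1)$-point Gauss rule. Thus $\mathrm{pr}_jy_n$ has a limit point in $Z_j$ for some $j$. This point lies on $\mathrm{pr}_jx_*+L_j$, a contradiction. This proves (10).

Set $\psi(x)=(1-\operatorname{dist}(x,\mathcal O)/\rho')_+$. After decreasing $\rho'$, the function $\chi-\bar\chi$ has constant sign and is bounded away from zero on the support of $\psi$. We have $\psi\ge1/2$ when $|s_k|\le1$ for $k<d$ and $s_d$ is close to its value on $\mathcal O$. Lemma 2 then gives $|\operatorname{Cov}_\pi(\chi,\psi)|\ge c$.

**Bounding the Dirichlet form.** In (8) we may assume by symmetry that $x$ lies in one of the balls $U=B(x_*,\rho')$. We may also assume that $x,y\in T$, at a cost of $C\pi(T^c)=o(\varepsilon_1\varepsilon_2)$.

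Write $u=x-y$ in the eigenbasis, and let $u_\perp=(u_2,\dots,u_d)$. Then
$$(\psi(x)-\psi(y))^2\le C|u_\perp|^2+C(\mu_1(x)-\mu_1(y))^2.\tag{11}$$
This is trivial if $|u_\perp|\ge\rho'$. Otherwise (10) puts $y$ in $B(x_*,\rho)$, where the lower bound on $|d\mu_1(e_1^n)|$ gives $|u_1|\le C|u_\perp|+C|\mu_1(x)-\mu_1(y)|$.

By Lemma 2, $\min(\pi(x),\pi(y))\le C\gamma(x)\gamma(y)/\mathsf v$, where $\gamma=e^{-c|s|^2}$. Fix $y$ and $u_3,\dots,u_d$. Changing variables to $(\mu_1,\mu_2)$ on the corresponding section of $U$ gives
$$\int\gamma(y+u)\,du_1\,du_2\le C\varepsilon_1\varepsilon_2.$$
Moreover,
$$\sup_{u_1,u_2}|u_\perp|^2\,\mathcal N(u_1|0,\sigma_1^2)\,\mathcal N(u_2|0,\sigma_2^2)\le C\,\frac{\sigma_2^2+\sum_{k\ge3}u_k^2}{\sigma_1\sigma_2}.$$
The Gaussian expectation of the right-hand side is at most $C\sigma_2/\sigma_1\le C$.

The second term of (11) is at most $C\varepsilon_1^2(|s(x)|^2+|s(y)|^2)$. Since $\varepsilon_1\le\varepsilon_2$, we obtain
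$$\int_U\gamma(x)\,\mathcal N(y|x,\Sigma)\,(\psi(x)-\psi(y))^2\,dx\le C\varepsilon_1\varepsilon_2(1+|s(y)|^2).$$
Lemma 2 gives $\int_T\gamma\,(1+|s|^2)\,dy\le C\mathsf v$. Hence $\mathcal E(\psi)\le C\varepsilon_1\varepsilon_2$, which proves (i).

**Sharpness.** Let $\Omega=\{|s|_\infty\le R\}$, where the constant $R\ge1$ is large enough that $\pi(\Omega)\ge1-\delta$. The proof of (i) applies to $\pi(\cdot\,|\,\Omega)$ if we choose $\mathcal O$ with $|s_d|<R$.

For the upper bound, use the ordering constraint, $\Sigma=\varepsilon_2^2I$ and the Metropolis acceptance rule. In the coordinates $\mu$, the set $\Omega$ is a box, and the conditioned posterior is comparable to the uniform law on it. The ordered state is a Lipschitz function of $\mu$ with Jacobian $\asymp1$. Thus, for every invariant $\psi$,
$$\mathcal E(\psi)\ge\frac{c}{\mathsf v\,\varepsilon_2^d}\iint_{|\mu-\mu'|_\infty\le\varepsilon_2}(\psi(\mu)-\psi(\mu'))^2\,d\mu\,d\mu'.$$

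Cut the box into equal cells of full width in $\mu_1$ and of width between $\varepsilon_2/4$ and $\varepsilon_2/2$ in the other coordinates. Each cell has volume $\asymp\varepsilon_1\varepsilon_2^{d-1}$. The integral includes all pairs of points in the same cell or in adjacent cells. The cells form a grid of side $O(1/\varepsilon_2)$, whose spectral gap is at least $c\varepsilon_2^2$.

Decomposing the variance within and between cells shows that the kernel has spectral gap at least $c\,\varepsilon_2^{-d}\cdot\varepsilon_1\varepsilon_2^{d-1}\cdot\varepsilon_2^2=c\,\varepsilon_1\varepsilon_2$. This proves (ii). $\square$

## 4 A moment matching algorithm

### 4.1 Derivation of the algorithm

The ridge is straight in moment coordinates. A natural proposal therefore draws $m$ near an estimate $\hat m$ and recovers the mixture by Gauss quadrature. However, by (1), the prior density of $m$ is comparable to
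$$\Delta^{\beta-4}\prod_iw_i^{\alpha-2}.\tag{12}$$
For the flat prior this is singular where components merge or empty, and a smooth proposal for $m$ can miss these regions. We reach them by drawing some weights and gaps on a logarithmic scale, and choosing the others to match the first few moments.

Order the locations, and set $\phi_0=0$ and $\phi_{M+1}=1$. Let $u\in(0,1)^{2M+1}$ list the $M$ weights and the $M+1$ gaps $g_i=\phi_{i+1}-\phi_i$. The state space is given by $\sum_iw_i=\sum_ig_i=1$.

A *chart* is a pair $(j,F)$, where $0\le j\le d$ and $F$ is a set of $d-j$ coordinates of $u$. It defines the map
$$\Psi_{j,F}(G)=\big(m_1,\dots,m_j,\ (\log u_l)_{l\in F}\big)\in\mathbb R^d.$$
Let $J_{j,F}(G)$ be its absolute Jacobian divided by the prior density. Prescribing the value of $\Psi_{j,F}$ gives a polynomial system in $u$. By Bézout's theorem, it has at most $(2M)!$ solutions with $J_{j,F}>0$.

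Put $r=n^{-1/2}$ and $L=\log n$. Figure 1 defines the sampler.

```
MomentMatchingStep(G, m̂)
 1  with probability 1/2
 2      m'_k ← m̂_k + r·Cauchy,  k = 1,…,d
 3      G' ← the state with moments m'               ▷ Gauss quadrature
 4  otherwise
 5      draw a chart (j, F) uniformly
 6      m'_k ← m̂_k + r·√L·Cauchy,  k = 1,…,j
 7      z_l ← −L·Exponential(1),  l ∈ F
 8      list the states with Ψ_{j,F} = (m', z) and J_{j,F} > 0
 9      let G' be each of them with probability 1/(2M)!
10  if no G' was produced, return G
11  return G' with probability 1 ∧ π(G')q(G) / (π(G)q(G')), else G
```

*Figure 1: One iteration of Metropolis with moment matching. All draws are independent.*

In this section, $\pi(G)$ and the proposal subdensity $q(G)$ are taken with respect to the prior. Let $k_0$ be the density of the draw in line 2, let $k_{j,F}$ be that of lines 6–7, and let $N_{\rm ch}$ be the number of charts. The area formula gives
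$$q(G)=\frac12k_0(m(G))\,J_{d,\emptyset}(G)+\frac{1}{2N_{\rm ch}(2M)!}\sum_{(j,F)}k_{j,F}(\Psi_{j,F}(G))\,J_{j,F}(G).\tag{13}$$

The center $\hat m$ only needs to be accurate to order $r$. By (2), the moments of a maximum likelihood estimate qualify. For Gaussian components of known variance $\sigma^2$, one can instead take the empirical means of the Hermite polynomials $\sigma^k\mathrm{He}_k(Y_i/\sigma)$. These are unbiased with variance $O(1/n)$ [16].

### 4.2 Convergence analysis

**Theorem 2.** *Assume (A1)–(A3), and fix $\delta,K_0>0$. There are $C,n_0$ such that, for every $G_0$ with at most $M$ atoms and every $n\ge n_0$, the following holds with probability at least $1-\delta$. For every $\hat m$ with $|\hat m-m(G_0)|\le K_0/\sqrt n$ and every initial state, the chain $(G^{(t)})$ of Figure 1 satisfies*
$$\|\operatorname{Law}(G^{(t)})-\pi\|_{\rm TV}\le(1-1/B)^t,\qquad B=C(\log n)^{2M-1},$$
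*and $\tau(\chi)\le2B$ for every $\chi$. One can take $B=C$ in either of the following cases:*

*(a) $\alpha\ge2$ and $\beta=2\alpha$, with $G_0$ arbitrary;*

*(b) $G_0$ is given by (5), with constants depending also on the shape and on $\phi_*$.*

The priors in (a) include spectral measures of the Jacobi ensembles of [23]. A uniformly random labeling of the output gives a sample from the labeled posterior.

The main step is to show that near any state, at any resolution, some chart fills a box.

**Proposition 2.** *For a state $G$ and $0<\rho\le1$, let $U(G,\rho)$ be the set of states $G'$ with $\|G'-G\|\le\rho$ whose weights and gaps are within a factor $2$ of those of $G$. There is a chart $(j,F)$ such that*
$$J_{j,F}(G)\,\Pi(U(G,\rho))\ge c\rho^j,$$
*where $c$ depends only on $M$ and the prior.*

To prove it, we measure how well each moment can be varied while the lower ones stay fixed. Set $w_0=w_{M+1}=0$. Let $A\subset\{0,\dots,M+1\}$ be a set of consecutive indices whose locations have diameter $D$, and let $R\ge D$. For a complex polynomial $p$, define
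$$N_{A,R}(p)=\sum_{i\in A}w_i|p(\phi_i)|+\sup_\lambda\Big|\sum_{i\in A}w_i\lambda_ip'(\phi_i)\Big|.$$
The supremum is over real vectors with $|\lambda_i-\lambda_l|\le|\phi_i-\phi_l|$ and $|\lambda_i|\le R$, which vanish at the indices $0$ and $M+1$ when these belong to $A$.

Let $\nu_k(A,R)$ be the infimum of $N_{A,R}$ over monic polynomials of degree $k$. Real polynomials give the same infimum. When $A$ contains all indices and $R=1$, we write simply $N$ and $\nu_k$. In particular, $\nu_0=1$ and $\nu_{2M}=0$.

**Lemma 3.** *If the weights and gaps of two configurations agree within a factor $2$, then their values of $\nu_k$, for $k\le2M$, agree within a factor depending only on $M$. The weights need not be normalized.*

**Proof** The product rule gives
$$N_{A,R}(\psi p)\le C\big(\sup|\psi|+R\sup|\psi'|\big)\,N_{A,R}(p),\tag{14}$$
with suprema over the interval spanned by $A$. Indeed, the real and imaginary parts of $\lambda_i\psi(\phi_i)$ become admissible after division by the factor in parentheses. We derive two recursions.

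*Changing $R$.* If $A$ contains $0$ or $M+1$, then $N_{A,R}=N_{A,D}$. Otherwise put $W=\sum_Aw_i$ and fix $i_0\in A$. Subtracting a constant from $\lambda$ shows that
$$N_{A,R}(p)\asymp N_{A,D}(p)+R\Big|\sum_Aw_ip'(\phi_i)\Big|.$$
The last term vanishes after we subtract $a(X-\phi_{i_0})$ from $p$, where $a=W^{-1}\sum_Aw_ip'(\phi_i)$. This changes $N_{A,D}(p)$ by at most $2|a|WD\le2N_{A,D}(p)$, and it keeps $p$ monic if its degree is at least $2$. Therefore
$$\nu_0(A,R)=W,\qquad\nu_1(A,R)\asymp WR,\qquad\nu_k(A,R)\asymp\nu_k(A,D)\quad(k\ge2).\tag{15}$$

*Splitting $A$.* Split $A$ into $A_1$ and $A_2$ at a gap of length at least $cD$. Restricting $\lambda$, and extending it by zero, shows that $N_{A,D}\asymp N_{A_1,D}+N_{A_2,D}$. We claim that
$$\nu_k(A,D)\asymp\min_{k_1+k_2=k}\big(D^{k_2}\nu_{k_1}(A_1,D)+D^{k_1}\nu_{k_2}(A_2,D)\big).\tag{16}$$

For the lower bound, factor a monic $p$ as $p_1p_2$, assigning each root according to the side of the gap's midpoint on which its real part lies. Apply (14) on $A_1$ with $\psi=1/p_2$, and on $A_2$ with $\psi=1/p_1$.

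For the upper bound, take minimizers $p_1,p_2$ for the two parts. Any root $z$ at distance more than $D$ from the interval spanned by $A$ can be replaced by a point $\phi_{i_0}$ of that interval. By (14) with $\psi=(X-\phi_{i_0})/(X-z)$, this costs a constant factor. Applying (14) to the resulting product $p_1p_2$ proves (16).

For a singleton, $\nu_0(\{i\},0)=w_i$ and $\nu_k(\{i\},0)=0$ for $k\ge1$. Now split recursively at the largest gaps of the first configuration. The same splits are admissible for the second. Up to constants, (15) and (16) express $\nu_k$ for both configurations by the same formula. This formula involves boundedly many sums, products and minima of weights and gaps, which proves the lemma. $\square$

**Proof of Proposition 2** Temporarily let $m_0=\sum_iw_i$ vary. Use as coordinates $z\in\mathbb R^{2M}$ the logarithms of the weights and of all gaps except the largest gap of $G$. On a ball of constant radius about $G$, every real polynomial $p$ satisfies
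$$\Big|\nabla_z\int p\,dG\Big|\asymp N(p).\tag{17}$$
By Lemma 3, each $\nu_k$ varies by at most a constant factor on this ball.

Let $j\ge0$ be the least index with $\nu_{j+1}\le\rho$ at $G$. Let $\mathsf A$ be the matrix with rows $\nabla_zm_0,\dots,\nabla_zm_j$. We establish three facts on a possibly smaller ball of constant radius.

*One minor stays comparable to the largest.* By (17) and Gram–Schmidt, the rows of $\mathsf A$ span a volume $\asymp\nu_0\cdots\nu_j$. Let $\mathsf A_I$ be the square submatrix of order $j+1$ whose determinant is largest in absolute value at $G$, and call that value $V$. By Cauchy–Binet, all minors of order $j+1$ are $O(V)$ throughout the ball. They are polynomials of bounded degree in the variables $e^{z_l-z_l(G)}$, so they are $O(V)$-Lipschitz.

Hence $|\det\mathsf A_I|\asymp V$ on a smaller ball, and Cramer's rule gives $\|\mathsf A_I^{-1}\mathsf A\|\le C$. Let $F$ consist of the $d-j$ coordinates of $z$ outside $I$.

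*The least singular value of $\mathsf A$ is at least $c\rho$.* Let $p$ have degree at most $j$ and a coefficient vector of norm $1$. Write $p=\psi\tilde p$, where $\tilde p$ is monic and collects the roots of modulus at most $2$. On $[0,1]$ we have $|\psi|\asymp1$ and $|\psi'|\le C$. By (14), $N(p)\ge cN(\tilde p)\ge c\rho$. Together with the first fact, this gives $\|\mathsf A_I^{-1}\|\le C/\rho$, and so
$$|dz|\le C\Big(\rho^{-1}\sum_{k\le j}|dm_k|+|dz_F|\Big).\tag{18}$$

*The higher moments vary little.* Replacing distant roots as in Lemma 3 gives, at each point of the ball, a monic $p$ of degree $j+1$ with bounded coefficients and $N(p)\le C\rho$. Dividing $X^l$ by $p$ and using (14) gives
$$|dm_l|\le C\sum_{k\le j}|dm_k|+C\rho|dz|,\qquad l\le d.\tag{19}$$

By (18), the map $z\mapsto(m_0/\rho,\dots,m_j/\rho,z_F)$ is a local diffeomorphism whose inverse derivative is bounded. Every segment of small constant length issued from the image of $G$ therefore lifts to a path in the ball. By (19), $m$ moves by at most $\rho$ along this path.

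Taking the segments on which $m_0=1$, we obtain a subset $U'\subset U(G,\rho)$ of the ball whose image under $\Psi_{j,F}$ has volume at least $c\rho^j$.

On the hypersurface $m_0=1$, the Jacobian of $\Psi_{j,F}$ with respect to surface measure is $|\det\mathsf A_I|/|\nabla_zm_0|\asymp V$. By (A3), the prior density also varies by at most a constant factor on the ball. The area formula now gives
$$c\rho^j\le\int_{U'}J_{j,F}\,d\Pi\le CJ_{j,F}(G)\,\Pi(U(G,\rho)).\qquad\square$$

**Proof of Theorem 2** It suffices to show that $\pi\le Bq$ at every state. The kernel then dominates $\pi/B$ from every state, which gives both conclusions by the standard argument for independence samplers [24].

Fix $G$, and put $S=1+\|G-G_0\|/r$ and $U=U(G,r/S)$. By (3), $\ell\ge\ell(G)-2K$ on $U$. For the chart given by Proposition 2, it follows that
$$\pi(G)\le e^{2K}\frac{\pi(U)}{\Pi(U)}\le CJ_{j,F}(G)\,(S/r)^j\,\pi(U).$$

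Let $a=\min(\alpha,1)$. Assumption (A3) gives $\Pi(U)\le C\prod_lu_l^a$, so (4) gives $\pi(U)\le n^Ce^{-cS^2}\prod_lu_l^a$. Since $\pi(U)\le1$ and $aL\ge1$,
$$\pi(U)\le\pi(U)^{1/(aL)}\le Ce^{-cS^2/L}\prod_{l\in F}u_l^{1/L}.$$

On the other hand, $|m(G)-\hat m|\le CrS$. Keeping only this chart in (13) gives
$$q(G)\ge cJ_{j,F}(G)\,(r\sqrt L)^{-j}\,(1+S^2/L)^{-j}\,L^{j-d}\prod_{l\in F}u_l^{1/L}.$$
Consequently,
$$\frac{\pi(G)}{q(G)}\le CL^d\,(S/\sqrt L)^j\,(1+S^2/L)^j\,e^{-cS^2/L}\le CL^de^{-cS^2/L}.\tag{20}$$
This proves the general bound.

For (a) and (b), note that the first term of (13) gives $\pi\le Cq$ wherever the posterior density of $m$ is at most $Cr^{-d}e^{-cS^2}$.

In case (a), the density (12) equals $H(m)^{\alpha-2}$. By convexity, $\mathcal M\cap B(m(G_0),r)$ contains a ball of radius $cr$. Let $H_*$ be the maximum of the polynomial $H$ on this ball. By equivalence of norms on polynomials of bounded degree, $H\ge cH_*$ on a fixed fraction of the ball, and $H(m(G))\le CH_*S^M$ for every $G$. Lemma 1 then gives the required density bound everywhere.

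In case (b), Lemma 2 gives the required density bound on $T$. Outside $T$ we have $S^2\ge c/h$, so the right-hand side of (20) is bounded. $\square$

## 5 Conclusion

For generic overlapping mixtures at the minimax scale, we found the exact order of efficiency that relabeling and covariance tuning can reach on the bulk of the posterior. It deteriorates polynomially with the sample size. Moment matching removes this deterioration on those instances, and leaves at most a polylogarithmic cost for every true mixture in the model.

The results have limits. Theorem 1 concerns frozen kernels, and says nothing about the transient phase of adaptation or about nonlinear reparametrizations. Theorem 2 assumes a well-specified model and exact solution of the polynomial systems. We have not controlled its constants as $M$ grows, nor tested the algorithm numerically. Both proofs use that each component has a scalar parameter. For vector parameters, collinear and other special configurations create further singularities, and extending Proposition 2 to them remains open.
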